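# Fitting a Single Neuron by Convex Programs: How Many Are Needed?

Claude

*Autonomous unpublished manuscript*

Greedy methods build a network one node at a time. Fitting even one node to $N$ points in $R^d$ is a nonconvex problem. Campi and Kumar considered replacing it by an array of continuous convex programs, and argued that about $\binom{N/2}{d}$ programs may be needed.

We determine how large the array must be when its programs are stable under perturbation. For a sigmoidal node and a small excess error $\epsilon$, the worst case number is $\Theta(\min\{N,d/\epsilon^2\})$, whenever this quantity is polynomial in $d$. The upper bound holds without that restriction.

For exact fitting, $N+1$ programs suffice for all the usual architectures. For hinge functions the worst case number is exactly $N-d-1$. In general, exact fitting of one node takes at least as many programs as there must be nodes to represent every function in the convex hull.

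These results count programs. They do not provide fast algorithms.

## 1 Introduction

The procedure of Jones (1992) reduces the training of a network to one repeated step: fit a single basis function to the current residual. This step is not convex. A natural response is to solve several convex problems and keep the best answer.

Campi and Kumar (Section 18) formalized this idea. Their programs may be arbitrary, except that the objective and the constraints must depend continuously on the residual. They argued that one program cannot suffice, and that an array needs one program for each disconnected set of optimal fits. They estimated the number of such sets at $\binom{N/2}{d}$, which suggests a curse of dimensionality caused by continuity alone.

How many programs does continuity really force us to use? And how does the number depend on the accuracy? We take up four issues:

(i) The regularity that must be required of the programs.

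(ii) The relation between the number of programs and the complexity of representation.

(iii) The number of programs for exact fitting.

(iv) The number of programs for fitting to within $\epsilon$.

Our main conclusion concerns (iv). In high dimensions, and for large $N$, the number of programs has order $d/\epsilon^2$. This is also the order of the number of *samples* needed to learn a half-space with excess error $\epsilon$; see Anthony and Bartlett (1999).

## 2 Some Background: Convexity and Continuity in Training

The known exact convex formulations enumerate the ways in which a hyperplane can split the data. This is so for the hinge algorithm of Campi and Kumar, and for the methods of Arora *et al.* (2018) and Pilanci and Ergen (2020). Their size is $N^{O(d)}$ for one node. Froese *et al.* (2022) give conditional lower bounds on running time of the same type.

On the side of continuity, the classical theorem of Bunt and Motzkin says that a closed subset of $R^N$ with unique nearest points is convex. Kainen *et al.* (1999) showed that best approximation by neural networks is not continuous. Christof (2021) gave quantitative versions for finite training sets. These results exclude a *single* continuous procedure.

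Counting the continuous branches needed to solve a problem is the idea of topological complexity, due to Smale (1987). In learning theory, related covering arguments bound the list size of replicable learners; see Chase *et al.* (2024) and Blondal *et al.* (2026). We borrow a covering theorem from that literature. To our knowledge, the number of continuous branches needed for least squares training has not been determined before.

## 3 Arrays of Convex Programs

We give $R^N$ the empirical inner product $\langle f,g\rangle=\frac1N\sum_j f_jg_j$, with norm $\|\cdot\|$. A *model* consists of a closed convex set $Z\subseteq R^p$ and a continuous map $v:Z\to R^N$ whose image $V$ is closed. Given a residual $e\in R^N$, the *excess error* of $z\in Z$ is
$$\Delta(e,z):=\|e-v(z)\|^2-\min_{f\in V}\|e-f\|^2 .$$
We call $z$ *optimal* if $\Delta(e,z)=0$. The set of points of $V$ nearest to $e$ is denoted by $P(e)$.

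### Example 1: Sigmoidal Nodes

Let $\sigma$ be continuous and nondecreasing, with limits $0$ and $1$ at $-\infty$ and $+\infty$. For data $x_1,\dots,x_N\in R^d$ and a weight bound $\bar w$, take
$$v(\alpha,w,b)_j=\alpha\,\sigma(w^Tx_j+b),\qquad Z=[0,1]\times[-\bar w,\bar w]^{d+1}.$$

Such a node is an average of half-spaces with a common normal. Let $\tau$ have distribution function $\sigma$. Independently, put $t=\tau-b$ with probability $\alpha$, and $t=+\infty$ otherwise. Then
$$\alpha\,\sigma(w^Tx+b)=E\,H_t(x),\qquad H_t(x):=I[w^Tx>t].\tag{3.1}$$

### Example 2: Hinges

Maxima and minima of two affine functions are given by
$$v(a,b,c)_j=a(x_j)+c\,|b(x_j)|,$$
with $a,b$ affine and $c$ real. Here $Z=R^{2d+3}$.

On fixing $c=\pm1$ and the signs of the $b(x_j)$, we see that $V$ is a finite union of linear images of polyhedral cones. Hence $V$ is closed, and every bounded part of $V$ is attained by a bounded set of parameters.

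### Programs and Stability

Following Campi and Kumar, a *continuous convex program* is
$$\min_{z,t}\ l(z,t,e)\quad\text{subject to}\quad g(z,t,e)\le0 .$$
Here $t$ is a vector of auxiliary variables, and $l,g$ are continuous, and convex in $(z,t)$.

The program *returns* the set $A(e)$ of $z$-components of its optimal solutions. This set is convex. We require it to be a nonempty subset of $Z$.

An array of programs is *exact* if, for every $e$, one of them returns only optimal parameters. Equivalently, the best answer is optimal whichever solutions the programs report. The array is *$\epsilon$-accurate* if, for every $e$ with $\|e\|\le1$, one of them returns only parameters with $\Delta(e,z)\le\epsilon$.

We call a program *stable* if $A$ has closed graph and is bounded on bounded sets. By Berge's maximum theorem, stability holds if the feasible sets are locally uniformly bounded, and either do not depend on $e$ or satisfy Slater's condition for every $e$.

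Any continuous map $\zeta:R^N\to Z$ gives a stable program, namely $\min_z|z-\zeta(e)|^2$. Our lower bounds therefore also apply to any fixed list of continuous training procedures. An example is a list of projected gradient runs with fixed step sizes and lengths, when $\sigma$ is continuously differentiable.

Fix $\sigma$. Let $K(N,d,\epsilon)$ be the least $k$ such that Example 1 has an $\epsilon$-accurate array of $k$ stable programs, for every data set and every weight bound. The programs may depend on both.

**Main Theorem.** *There is an absolute constant $C$ such that, for $0<\epsilon\le1$,*
$$K(N,d,\epsilon)\le C\min\{N,d/\epsilon^2\}.$$
*For every $\beta\ge1$ there are $c,\epsilon_0>0$, depending only on $\beta$, such that*
$$K(N,d,\epsilon)\ge c\min\{N,d/\epsilon^2\}$$
*whenever $0<\epsilon\le\epsilon_0$ and $\min\{N,d/\epsilon^2\}\le d^\beta$.*

The proof is in Sections 7–9. We first explain why stability is assumed, and treat exact fitting.

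## 4 Without Stability One Program Suffices

**Proposition.** *If $Z$ is compact, there is a single exact continuous convex program, with one auxiliary variable.*

**Proof.** Let $\pi:[0,1]\to Z$ be a continuous surjection. One is obtained by composing a space-filling curve of a large cube with the projection onto $Z$. Define
$$g(z,t,e):=\min_\nu\Big\{\Big|z-\int\pi\,d\nu\Big|+\Big|t-\int s\,\nu(ds)\Big|+\int\Delta(e,\pi(s))\,\nu(ds)\Big\},$$
where $\nu$ ranges over the probability measures on $[0,1]$. The minimum exists by weak compactness.

The expression in braces is jointly convex in $(z,t,\nu)$. It is continuous in $(z,t,e)$, uniformly in $\nu$. So $g$ is continuous, and convex in $(z,t)$.

Let $S$ be the nonempty compact set of $s$ for which $\pi(s)$ is optimal for $e$. Then $g\le0$ exactly when $(z,t)$ is the mean of $(\pi(s),s)$ under a measure carried by $S$. Minimizing $t$ forces this measure to be the point mass at $\min S$. The program thus returns only $\pi(\min S)$. ∎

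The impossibility proposition of Campi and Kumar therefore needs a further hypothesis. Its proof carries a strict inequality from one residual to nearby ones. This can fail, because a feasible set may shrink abruptly even though its defining constraint is continuous. The next section shows that stability repairs the proposition.

## 5 The Number of Programs and the Number of Nodes

**Theorem.** *Suppose that a model has an exact array of $k$ stable programs.*

*(i) If $V$ is compact, every point of its convex hull is a convex combination of $k$ points of $V$.*

*(ii) For every $\bar e$, every point of the convex hull of $P(\bar e)$ is a convex combination of $k$ points of $P(\bar e)$.*

*(iii) The dimension of the affine hull of $V$ is less than $k(p+1)$.*

For $k=1$, part (i) says that $V$ is convex. This is the conclusion sought by Campi and Kumar, without their additional assumption of disconnected minimizers. The proof extends the familiar fixed point approach to the Bunt–Motzkin theorem.

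**Lemma.** *Consider an exact array of $k$ stable programs. Fix $\bar e$, a subspace $L\subseteq R^N$, numbers $\rho>0$ and $\eta\ge0$, and a continuous map $\psi:Z\to L$. Suppose that*
$$\langle y,\psi(z)\rangle\ge-\rho\eta$$
*whenever $y\in L$, $\|y\|=\rho$, and $z$ is both returned and optimal for $\bar e+y$.*

*Then there are $y\in L$ with $\|y\|\le\rho$, and $z_1,\dots,z_k$ optimal for $\bar e+y$, such that a convex combination of the $\psi(z_i)$ has norm at most $\eta$.*

**Proof.** Let $B$ be the ball of radius $\rho$ in $L$. Let $Z_0\subseteq Z$ be a compact convex set containing everything returned on $\bar e+B$. For $y\in B$, $z_i\in Z_0$ and a probability vector $\lambda$, write $f=\sum_i\lambda_i\psi(z_i)$.

Associate with $(y,z_1,\dots,z_k,\lambda)$ all the $(y',z_1',\dots,z_k',\lambda')$ such that:

- $y'$ minimizes $\langle y',f\rangle$ over $B$;
- $z_i'\in A_i(\bar e+y)$ for each $i$;
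- $\lambda'$ minimizes $\sum_i\lambda_i'\Delta(\bar e+y,z_i)$ over probability vectors.

This correspondence has closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point.

At the fixed point, exactness shows that each $z_i$ with $\lambda_i>0$ is optimal. The other $z_i$ may be replaced by one of these. If $f\ne0$, then $y=-\rho f/\|f\|$, and so $-\rho\|f\|=\langle y,f\rangle\ge-\rho\eta$. ∎

**Proof of the Theorem.** If $z$ is optimal for $e$, then
$$\langle e,v(z)\rangle\ge\langle e,f\rangle-\tfrac12\|f\|^2\quad\text{for all }f\in V.\tag{5.1}$$

(i) Let $f_0$ lie in the convex hull of $V$, and let $b$ bound the norm on $V$. By (5.1), the Lemma applies with $\bar e=0$, $L=R^N$, $\psi=v-f_0$ and $\eta=b^2/(2\rho)$. Let $\rho\to\infty$ and use compactness.

(ii) Let $f\in P(\bar e)$, and let $z$ be optimal for $\bar e+y$. Adding the two optimality inequalities gives $\langle y,v(z)-f\rangle\ge0$. So for $f_0$ in the convex hull of $P(\bar e)$, the Lemma applies with $L=R^N$, $\psi=v-f_0$ and $\eta=0$. Let $\rho\to0$. The points $v(z_i)$ stay bounded, and their limit points lie in $P(\bar e)$.

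(iii) Let $L$ be the subspace parallel to the affine hull of $V$. Choose a simplex of dimension $\dim L$ with vertices in $V$. It contains a relative ball of some radius $3\gamma>0$ about its barycenter $f_0$.

Apply (5.1) to the vertices. For $\rho$ large, we get $\langle y,v(z)-f_0\rangle\ge2\gamma\rho$ whenever $y\in L$, $\|y\|=\rho$ and $z$ is optimal for $y$.

Choose a polynomial map $\tilde v:R^p\to L$ within $\gamma$ of $v-f_0$ on all parameters returned for $\|e\|\le\rho$. For each $f\in L$ with $\|f\|\le\gamma$, the Lemma applies with $\bar e=0$, $\psi=\tilde v-f$ and $\eta=0$. Thus the values of $\sum_i\lambda_i\tilde v(z_i)$ cover a ball of $L$. This is a polynomial map of $kp+k-1$ free variables, so $kp+k-1\ge\dim L$. ∎

Suppose the $x_j$ are distinct. Projecting them onto a generic line shows that $V$ spans $R^N$ in Example 2, and also in Example 1 when $\bar w$ is large. Hence *every* such data set needs more than $N/(2d+4)$ programs for a hinge, and more than $N/(d+3)$ for a sigmoidal node.

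## 6 Exact Fitting with $N+1$ Programs

Campi and Kumar's count of optimal sets is a valid lower bound if every stable program returns a single point. Such a program is a continuous map. Each $f\in P(\bar e)$ is the only nearest point for residuals on the segment $(\bar e,f]$, so by continuity some program produces $f$ at $\bar e$.

The situation changes when a program may have several solutions at residuals for which another program supplies the answer.

Call a model *definable* if $Z$ and $v$ are definable in an o-minimal expansion of the real field. This covers networks of any depth with piecewise polynomial activations. By Wilkie (1996), it also covers the logistic function and the hyperbolic tangent.

**Theorem.** *Every definable model with $Z$ compact has an exact array of $N+1$ stable programs. Their only constraint is $z\in Z$.*

**Lemma.** *Let $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_k=R^N$ be closed sets. Suppose $\zeta(e)$ is optimal for every $e$, the restriction of $\zeta$ to each $F_i\setminus F_{i-1}$ is continuous, and $|\zeta|\le\rho$ for some positive continuous function $\rho$. Then there is an exact array of $k$ stable programs whose only constraint is $z\in Z$.*

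**Proof.** The set $F_i\setminus F_{i-1}$ is closed in $R^N\setminus F_{i-1}$. By Tietze's theorem and radial truncation, the restriction of $\zeta$ extends to a continuous map $\zeta_i:R^N\setminus F_{i-1}\to R^p$ with $|\zeta_i|\le\rho$.

Put $\phi_i(e)=\min\{1,\operatorname{dist}(e,F_{i-1})\}$. Program $i$ is
$$\min_{z\in Z}\ \phi_i(e)\,|z-\zeta_i(e)|^2+(|z|-\rho(e))^+,$$
where the first term is $0$ on $F_{i-1}$.

The objective is continuous because $\zeta_i$ is locally bounded. It is convex in $z$, and coercive locally uniformly in $e$. The feasible set is fixed, so the program is stable. For $e\in F_i\setminus F_{i-1}$, its only solution is $\zeta(e)$. ∎

**Proof of the Theorem.** We use three standard facts from van den Dries (1998):

- A definable family of nonempty sets has a definable selection.
- The discontinuities of a definable map form a set of smaller dimension than its domain.
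- Taking the closure of a definable set preserves its dimension.

Choose a definable optimal $\zeta$. Put $F_{N+1}=R^N$. Let $F_{i-1}$ be the closure of the set of discontinuities of $\zeta|_{F_i}$. The dimension drops at each step, so $F_0=\emptyset$. Now apply the Lemma. ∎

For $N\ge2$ the number $N+1$ is sharp. Let $V$ be a polygonal curve meeting a closed ball only at the vertices of an inscribed $N$-simplex, and apply part (ii) of the Theorem of Section 5 at the center.

### Example: Hinges Need Exactly $N-d-1$ Programs

The hinge algorithm of Campi and Kumar solves about $\binom Nd$ quadratic programs. The least possible number of stable programs is much smaller.

**Proposition.** *Let $n:=N-d-1\ge1$. For every data set whose affine hull is $R^d$, hinge fitting has an exact array of $n$ stable programs. For some such data sets it has no smaller one.*

**Proof.** Let $H\subseteq R^N$ consist of the value vectors of affine functions. Then $\dim H^\perp=n$. The set $V$ is a cone, invariant under translation by $H$.

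On the unit sphere of $H^\perp$, choose a bounded semialgebraic optimal parameter $(a(u),b(u),c(u))$. As above, the sphere has a chain of closed sets $\emptyset=F_0'\subseteq\dots\subseteq F_n'$, ending with the whole sphere, on whose differences this choice is continuous.

Write $e=a_e+\lambda u$, with $a_e$ affine, $\lambda\ge0$ and $u$ on the sphere. Then
$$\zeta(e):=\big(a_e+\lambda a(u),\ \sqrt\lambda\,b(u),\ \sqrt\lambda\,c(u)\big)$$
is optimal, has at most linear growth, and is continuous at every point of $H$. Apply the Lemma with $F_i=H\cup(H+(0,\infty)F_i')$ for $1\le i\le n$.

For the lower bound, take $n+2$ points on a line, at positions $t_0<\dots<t_{n+1}$. Add $d-1$ points so that the affine hull is $R^d$. Then $H$ contains every vector supported on the added points.

For $1\le j\le n$, project the value vector of $|t-t_j|$ onto $H^\perp$, and normalize it to a unit vector $g_j$. These vectors form a basis of $H^\perp$. Put $g_0=g_{n+1}=0$.

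If $t_j\le s\le t_{j+1}$, then on the data $|t-s|$ is a convex combination of $|t-t_j|$ and $|t-t_{j+1}|$. Hence
$$V=H+\bigcup_{j=0}^n\pm\operatorname{cone}(g_j,g_{j+1}).$$

Choose $\bar e\in H^\perp$ with $\langle\bar e,g_j\rangle=(-1)^j$ for $1\le j\le n$. Each two-dimensional cone above has unit generators $f,f'$ with $\langle\bar e,f\rangle=1$ and $\langle\bar e,f'\rangle=-1$. Its nearest point to $\bar e$ is $f$, since
$$\langle\bar e-f,f\rangle=0,\qquad\langle\bar e-f,f'\rangle\le0 .$$
On the end rays the nearest point is such an $f$, or else $0$, which is farther away.

Thus $P(\bar e)=\{(-1)^jg_j:1\le j\le n\}$. The barycenter of these independent points is not a combination of fewer than $n$ of them. Part (ii) of the Theorem of Section 5 completes the proof. ∎

## 7 Approximate Fitting with $O(d/\epsilon^2)$ Programs

Once an error is tolerated, we need neither definability nor multiple solutions. The number of programs is controlled by the *Gaussian width*
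$$G(V):=E\sup_{f\in V}\frac1{\sqrt N}\sum_j\gamma_jf_j,$$
where the $\gamma_j$ are independent standard normal variables.

**Theorem.** *Let $Z$ be compact and $\epsilon>0$. There is an $\epsilon$-accurate array of at most*
$$\min\{N+1,\ 3+CG(V)^2/\epsilon^2\}$$
*programs of the form $\min_z|z-\zeta_i(e)|^2$, with $\zeta_i:R^N\to Z$ continuous. The constant $C$ is absolute.*

The following lemma is the usual device for turning a cover of multiplicity $k$ into $k$ families of disjoint sets. Let $B$ be the unit ball of $R^N$.

**Lemma.** *Let $z_1,\dots,z_n\in Z$. For $e\in B$, let $\lambda(e)$ be a probability vector that depends continuously on $e$ and has at most $k$ nonzero entries. Suppose that*
$$\sum_a\lambda_a(e)\Delta(e,z_a)<\epsilon\quad\text{for all }e\in B.$$
*Then there is an $\epsilon$-accurate array of $k$ continuous maps into $Z$.*

**Proof.** Put $\phi_a(e)=\lambda_a(e)(\epsilon-\Delta(e,z_a))^+$. At least one and at most $k$ of these numbers are positive. Order them as $\phi_{(1)}\ge\phi_{(2)}\ge\cdots$, appending zeros if necessary. The compact sets
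$$E_i:=\{e\in B:\ \phi_{(i)}-\phi_{(i+1)}\ge\phi_{(1)}/k\},\qquad1\le i\le k,$$
cover $B$.

On $E_i$, the set of indices of the $i$ largest values is locally constant. Let $a$ be its least member, and put $\zeta_i(e)=z_a$. This map is continuous on $E_i$, and has excess error below $\epsilon$ there. Extend it to $R^N$ by Tietze's theorem, and project onto $Z$. ∎

**Proof of the Theorem.** Triangulate a cube containing $B$, and choose an optimal $z_a$ at each vertex $a$. If the mesh is fine, uniform continuity gives $\Delta(e,z_a)<\epsilon/2$ on every simplex containing $a$. The barycentric coordinates $\lambda^0(e)$ then satisfy the Lemma with $k=N+1$.

To reduce the number of nonzero coordinates we use the $M^*$ bound (Vershynin (2018), Theorem 9.4.2). It gives, for each bounded $T\subseteq R^N$ and each $q\ge1$, a linear map $\Lambda:R^N\to R^q$ with
$$\operatorname{diam}(T\cap\ker\Lambda)\le C_0G(T)/\sqrt q,$$
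where $C_0$ is absolute.

Take $T=\operatorname{conv}V-\operatorname{conv}V$, for which $G(T)=2G(V)$. We obtain $q\le1+CG(V)^2/\epsilon^2$ and $\Lambda$ such that
$$f,f'\in\operatorname{conv}V\ \text{ and }\ \Lambda f=\Lambda f'\quad\Longrightarrow\quad\|f-f'\|\le\epsilon/4.\tag{7.1}$$

Consider the points
$$y_a:=\big(\Lambda v(z_a),\ \|v(z_a)\|^2\big)\in R^{q+1}.$$
Triangulate their convex hull with vertices among the $y_a$, fixing one index for each vertex. Let $\lambda(e)$ be the barycentric coordinates of $\sum_a\lambda_a^0(e)y_a$. They are continuous in $e$, and at most $q+2$ are nonzero.

The vectors $\lambda(e)$ and $\lambda^0(e)$ give the same mean of $y_a$. In particular they give the same mean of $\|v(z_a)\|^2$. By (7.1),
$$\sum_a(\lambda_a-\lambda^0_a)\Delta(e,z_a)=-2\Big\langle e,\sum_a(\lambda_a-\lambda_a^0)v(z_a)\Big\rangle\le\frac\epsilon2 .$$
So the Lemma applies with $k=q+2$. ∎

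For a sigmoidal node, (3.1) places $V$ in the convex hull of the indicator vectors of half-spaces. These have Vapnik–Chervonenkis dimension at most $d+1$. Dudley's entropy bound gives $G(V)=O(\sqrt d)$, uniformly in the data; see Vershynin (2018), Chapter 8. This proves the upper bound of the Main Theorem.

## 8 A Difficult Training Set

A lower bound must overcome the following difficulty. The weights of a node can slide continuously from one good fit to another, so one program might serve many different residuals. We prevent this by forcing the signs of the weights nearly to satisfy the checks of an error correcting code. The good fits then fall into separated clusters.

Encoding constraints by data points is the method of hardness proofs such as that of Šíma (2002). The clustering of near-codewords is a known property of expander codes, used for example by Anshu *et al.* (2023).

### The Code

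Random biregular graphs provide constants $\delta>0$ and $m_0\ge2/\delta$ with the following property; see Sipser and Spielman (1996) and Richardson and Urbanke (2008), Chapter 8. For every multiple $m\ge m_0$ of $10$, there is a family of $4m/5$ five-element subsets of $\{1,\dots,m\}$, called *checks*, such that:

- each coordinate lies in four checks;
- each set $S$ with $|S|\le\delta m$ meets at least $2.5|S|$ checks.

Counting incidences shows that such an $S$ meets at least $|S|$ checks in exactly one element.

For $s\in\{\pm1\}^m$, write $\chi_Q(s)=\prod_{i\in Q}s_i$. Let $\operatorname{viol}(s)$ be the number of checks $Q$ with $\chi_Q(s)=-1$. With $\operatorname{dist}$ denoting Hamming distance, it follows that
$$\operatorname{dist}(s,s')\le\delta m\quad\Longrightarrow\quad\operatorname{dist}(s,s')\le\operatorname{viol}(s)+\operatorname{viol}(s').\tag{8.1}$$

The *codewords*, those $s$ with $\operatorname{viol}(s)=0$, form a binary linear code of dimension at least $m/5$. So there are disjoint sets $J_1,J_2$, of $m/10$ coordinates each, on which a codeword can be prescribed arbitrarily.

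### The Tests

Fix integers $r\ge5$ and $1\le D\le\binom{m/10}{r-1}$. Identify each of $J_1,J_2$ with the integers modulo $m/10$. Choose $D$ distinct $(r-1)$-element subsets $T$ of $J_2$.

A *test* consists of an element $i\in J_1$ together with one of the translates $T+i\subseteq J_2$. There are $M:=Dm/10$ tests, and each coordinate lies in at most $rD$ of them.

Fix an integer $W\ge\max\{2r,1/\delta\}$. For $u\in[-1,1]^M$, define
$$\Phi_u(s):=\sum_{Q\text{ a test}}u_Q\chi_Q(s)-WD\operatorname{viol}(s).\tag{8.2}$$
We now build a fitting problem that amounts to maximizing $\Phi_u$.

### The Data

Put $\kappa:=68+r2^r$ and $W':=(W+1)\kappa$. Suppose $m\le d$. We use only the first $m$ coordinates of $R^d$, and write $\mathbf 1_i$ for the $i$-th unit vector. A vector $y\in\{\pm1\}^Q$ is extended by zeros outside $Q$.

Form the following list of points $x$, each with a *reward* $\ell$.

| Type | Points | Reward | Copies |
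|---|---|---|---|
| Inner pins | $\pm\mathbf 1_i$, for $i\le m$ | $-W'$ | $D$ |
| Outer pins | $\pm(1+\frac1r)\mathbf 1_i$, for $i\le m$ | $W'$ | $D$ |
| Check $Q$ | $y/4$, for $y\in\{\pm1\}^Q$ with $\chi_Q(y)=-1$ | $-W$ | $D$ |
| Test $Q$ | $y/(r-1)$, for $y\in\{\pm1\}^Q$ | $u_Q\chi_Q(y)$ | $1$ |

Each coordinate is nonzero in at most $\kappa D$ entries. So the list has at most $\kappa Dm$ entries.

Let $N_0:=W'^2\kappa Dm$, and suppose $N\ge N_0$. The training set consists of $\mu:=\lfloor N/N_0\rfloor$ repetitions of the list, filled up to size $N$ with copies of the origin.

The residual $e(u)$ equals $(1+\ell)/2$ at the listed points, and $0$ at the origin. Then $\|e(u)\|\le1$. The points themselves do not depend on $u$.

Define the scaled gain
$$\Gamma_u(z):=\frac N\mu\big(\|e(u)\|^2-\|e(u)-v(z)\|^2\big).$$
Call $s\in\{\pm1\}^m$ *compatible* with $z=(\alpha,w,b)$ if $s_iw_i\ge0$ for all $i\le m$. The next lemma says that rounding the weights to their signs does no harm.

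**Lemma.** *If $s$ is compatible with $z$, then*
$$\Gamma_u(z)\le W'Dm+\Phi_u(s).\tag{8.3}$$
*For each $s$, equality is approached, uniformly in $u$, by $z=(1,\rho s,-\rho(1+\frac1{2r}))$ as $\rho\to\infty$.*

**Proof.** Write $f(x)=\alpha\sigma(w^Tx+b)$. Expanding the squares gives
$$\Gamma_u(z)\le\sum_{\rm list}\big[\ell f+f(1-f)\big].\tag{8.4}$$
The difference between the two sides is a fixed nonnegative multiple of $f(0)^2$.

Let $H^s(x)=I[s^Tx>1]$. It vanishes at the origin and at the inner pins. It equals $1$ at exactly one of the two outer pins of each coordinate. At a check or test point it equals $1$ exactly when $y=s|_Q$. Therefore
$$\sum_{\rm pins}\ell H^s=W'Dm,\qquad\sum_{\rm checks,\ tests}\ell H^s=\Phi_u(s).$$
The stated nodes converge to $H^s$ on the training set. This proves the second assertion.

For the first, use the representation $f=EH_t$ of (3.1). Call coordinate $i\le m$ *pinned* at $t$ if
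$$\frac{t}{1+1/r}<|w_i|\le t .$$
This forces $0<t<\infty$ and $s_i=\operatorname{sign}w_i$. Let $U$ be the expected number of coordinates that are not pinned.

Consider first the four pins of coordinate $i$. Take the sum of $H_t$ over the two outer pins, less its sum over the two inner pins. For $t\ge0$, this is $1$ if $i$ is pinned and $0$ otherwise. For $t<0$, it is at most $0$. Hence
$$\sum_{\rm pins}\ell f\le W'D(m-U).\tag{8.5}$$

Next, suppose that all the nonzero coordinates of a listed point $x$ are pinned. We claim that $H_t(x)=H^s(x)$. For a pin this follows from the definition. Otherwise $x=y/(q-1)$, where $q=|Q|\le r$. If $y=s|_Q$, then
$$w^Tx>\frac{qt}{(q-1)(1+1/r)}\ge t .$$
If $y\ne s|_Q$, then one term of $w^Ty$ is negative and the other $q-1$ are at most $t$, so $w^Tx<t$. This proves the claim.

An unpinned coordinate affects at most $\kappa D$ entries. Consequently
$$\sum_{\rm list}|f-H^s|\le\kappa DU .$$
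Also $f(1-f)\le|f-H^s|$, and $|\ell|\le W$ at check and test points. Combining these facts with (8.4) and (8.5),
$$\Gamma_u(z)\le W'D(m-U)+\Phi_u(s)+(W+1)\kappa DU .$$
By the choice of $W'$, the terms in $U$ cancel. ∎

## 9 The Matching Lower Bound

We use the following consequence of a theorem of Fan (1952); see Chase *et al.* (2024), Theorem A, for the sharp form.

> If the unit sphere of $R^n$ is covered by finitely many open sets, none containing a pair of antipodal points, then some point lies in more than $n/2$ of the sets.

Keep the notation of Section 8, and put $C_r:=61\cdot3^rW'^2\kappa$.

**Proposition.** *Suppose $N\ge C_rDm$ and $0<\epsilon\sqrt D\le1/C_r$. For the training set of Section 8 and a large enough weight bound, every $\epsilon$-accurate array of stable programs has more than $Dm/40$ members.*

**Proof.** *Step 1: A sphere of residuals.* Number the tests $1,\dots,M$, and let $n=\lceil M/2\rceil$. For a unit vector $\xi\in R^n$, let $p_\xi$ be the polynomial of degree less than $n$ with coefficient vector $\xi$. It is nonzero at $n$ or more of the integers $1,\dots,M$.

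By compactness there is $\theta>0$, independent of $\xi$, such that $|p_\xi|\ge\theta$ at $n$ or more of these integers. Let $u(\xi)$ be the vector of values $p_\xi(j)/\theta$, truncated to $[-1,1]$. This map is continuous, and
$$u(-\xi)=-u(\xi),\qquad\sum_Qu_Q(\xi)^2\ge M/2 .$$

*Step 2: Some codeword does well.* We use Littlewood's argument for multilinear forms. Fix $u=u(\xi)$. For $i\in J_1$, let
$$f_i:=\sum_{\text{tests }Q\ni i}u_Q\,\chi_{Q\setminus\{i\}}(s).$$
This depends only on the signs in $J_2$. Choose those signs uniformly at random. The monomials in $f_i$ are distinct, so $Ef_i^2=\sum_{Q\ni i}u_Q^2\le D$.

Bonami's lemma gives $Ef_i^4\le9^r(Ef_i^2)^2$; see O'Donnell (2014), Chapter 9. By Hölder's inequality,
$$E|f_i|\ge3^{-r}(Ef_i^2)^{1/2}\ge3^{-r}Ef_i^2/\sqrt D .$$
Set $s_i=\operatorname{sign}f_i$ on $J_1$, and extend $s$ to a codeword. Then $\Phi_u(s)=\sum_i|f_i|$. Taking expectations,
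$$\max_s\Phi_u(s)\ge\frac{3^{-r}M}{2\sqrt D}=\frac{3^{-r}m\sqrt D}{20}>3N_0\epsilon.\tag{9.1}$$

*Step 3: Nearly optimal nodes have positive scores.* By the Lemma of Section 8, we can choose the weight bound so that, for all $u$,
$$\max_{z\in Z}\Gamma_u(z)\ge W'Dm+\max_s\Phi_u(s)-N_0\epsilon .$$
Since $N/\mu\le2N_0$, a node with excess error at most $\epsilon$ has gain within $2N_0\epsilon$ of the maximum. For $u=u(\xi)$, (8.3) and (9.1) then give
$$\Phi_{u(\xi)}(s)>0\quad\text{for every $s$ compatible with }z.\tag{9.2}$$
Call $z$ *good for $\xi$* if (9.2) holds.

*Step 4: Clusters.* Consider the sign vectors with $\operatorname{viol}(s)\le\delta m/4$. By (8.1), any two of them at distance at most $\delta m$ are at distance at most $\delta m/2$. So being within distance $\delta m/2$ is an equivalence relation on them. Call its classes *clusters*.

If $\Phi_u(s)>0$, then $\operatorname{viol}(s)<M/(WD)\le\delta m/10$, so $s$ lies in a cluster. The vectors compatible with a given $z$ are connected by single sign changes. Since $\delta m\ge2$, those compatible with a good $z$ all lie in one cluster, which we call the cluster of $z$.

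If $s$ and $s'$ lie in the same cluster, then (8.1) and (8.2) give
$$\Phi_u(s)+\Phi_{-u}(s')\le2rD\operatorname{dist}(s,s')-WD\operatorname{dist}(s,s')\le0.\tag{9.3}$$
So a node good for $\xi$ and a node good for $-\xi$ never have the same cluster.

*Step 5: The cover.* A small change in $z$ creates no new compatible vectors. Hence, for each cluster $\mathcal C$, the pairs $(\xi,z)$ such that $z$ is good for $\xi$ with cluster $\mathcal C$ form an open set.

Let the array have $k$ programs. Let $O_{i,\mathcal C}$ be the set of $\xi$ such that everything returned by program $i$ at $e(u(\xi))$ is good for $\xi$ with cluster $\mathcal C$. By stability this set is open. For fixed $i$, these sets are disjoint.

For each $\xi$, Step 3 shows that some program returns only good nodes. The set it returns is convex, hence connected, so all these nodes have the same cluster. Therefore the open sets
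$$O_{\mathcal C}:=\bigcup_{i=1}^kO_{i,\mathcal C}$$
cover the sphere.

No point lies in more than $k$ of them. By (9.3), none contains an antipodal pair. Fan's theorem gives $k>n/2\ge Dm/40$. ∎

**Proof of the lower bound in the Main Theorem.** Let $r=\max\{5,\lceil\beta\rceil+2\}$ and $\epsilon_0=1/C_r$. Write $n^*=\min\{N,d/\epsilon^2\}$.

Since $K\ge1$, we may assume that $n^*$ exceeds any given constant depending on $\beta$. As $n^*\le\min\{N,d^\beta\}$, both $N$ and $d$ are then large.

Let $m$ be the largest multiple of $10$ not exceeding $\min\{d,N/C_r\}$. It is at least half of this minimum, and at least $m_0$. Put
$$D:=\Big\lfloor\min\Big\{\frac N{C_rm},\ \frac1{(C_r\epsilon)^2}\Big\}\Big\rfloor\ge1 .$$
Then $n^*/(4C_r^2)\le Dm\le n^*$.

If $N/C_r\le d$, then $D\le2$. Otherwise $D\le d^\beta\le(2m)^\beta$. In both cases $D\le\binom{m/10}{r-1}$, because $m$ is large and $r-1>\beta$. The Proposition now gives
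$$K(N,d,\epsilon)>\frac{n^*}{160\,C_r^2}.\qquad∎$$

The repeated data points are not essential. A small perturbation of the data changes $\Delta$ by less than $\epsilon/2$, uniformly over $\|e\|\le1$ and $z\in Z$. So the Proposition also holds, at accuracy $\epsilon/2$, for an open set of training sets.

## 10 Concluding Remarks

Stable convex programs avoid the count $\binom{N/2}{d}$ as soon as they may have multiple solutions, or may incur any positive error. In either case $N+1$ programs suffice. For a sigmoidal node in high dimensions, the worst case number at accuracy $\epsilon$ has order $\min\{N,d/\epsilon^2\}$.

Our upper bounds place no limit on the cost of computing the coefficients of a program. The hardness results cited above indicate that this cost must in general be high. The lower bounds, on the other hand, hold whatever computation is allowed.

We have not determined the dependence on $\epsilon$ when $d$ is fixed, a regime that the lower bound of the Main Theorem does not cover. It would also be of interest to know whether randomly drawn training sets need as many programs as the one constructed here.

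## References

Anshu, A., N. P. Breuckmann, and C. Nirkhe (2023): "NLTS Hamiltonians from good quantum codes." *Proc. 55th ACM Symposium on Theory of Computing*.

Anthony, M. and P. L. Bartlett (1999): *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Arora, R., A. Basu, P. Mianjy, and A. Mukherjee (2018): "Understanding deep neural networks with rectified linear units." *International Conference on Learning Representations*.

Blondal, A., H. Hatami, P. Hatami, C. Lalov, and S. Tretiak (2026): "Tight list replicability bounds via a novel sphere covering theorem." arXiv:2606.06148.

Campi, M. and P. R. Kumar: "Learning functional relationships in high dimensions: An assessment of perceptrons, neural networks, and other methodologies."

Chase, Z., B. Chornomaz, S. Moran, and A. Yehudayoff (2024): "Local Borsuk-Ulam, stability, and replicability." *Proc. 56th ACM Symposium on Theory of Computing*. arXiv:2311.01599.

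Christof, C. (2021): "On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes." *Journal of Machine Learning Research*, **22**. arXiv:2011.03293.

van den Dries, L. (1998): *Tame Topology and O-minimal Structures*. Cambridge University Press.

Fan, K. (1952): "A generalization of Tucker's combinatorial lemma with topological applications." *Annals of Mathematics*, **56**, pp. 431–437.

Froese, V., C. Hertrich, and R. Niedermeier (2022): "The computational complexity of ReLU network training parameterized by data dimensionality." *Journal of Artificial Intelligence Research*, **74**, pp. 1775–1790.

Jones, L. K. (1992): "A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training." *The Annals of Statistics*, **20**, pp. 608–613.

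Kainen, P. C., V. Kůrková, and A. Vogt (1999): "Approximation by neural networks is not continuous." *Neurocomputing*, **29**, pp. 47–56.

O'Donnell, R. (2014): *Analysis of Boolean Functions*. Cambridge University Press.

Pilanci, M. and T. Ergen (2020): "Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks." *International Conference on Machine Learning*.

Richardson, T. and R. Urbanke (2008): *Modern Coding Theory*. Cambridge University Press.

Šíma, J. (2002): "Training a single sigmoidal neuron is hard." *Neural Computation*, **14**, pp. 2709–2728.

Sipser, M. and D. A. Spielman (1996): "Expander codes." *IEEE Transactions on Information Theory*, **42**, pp. 1710–1722.

Smale, S. (1987): "On the topology of algorithms, I." *Journal of Complexity*, **3**, pp. 81–89.

Vershynin, R. (2018): *High-Dimensional Probability*. Cambridge University Press.

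Wilkie, A. J. (1996): "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function." *Journal of the American Mathematical Society*, **9**, pp. 1051–1094.
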